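# A short proof of the prior sensitivity bound for Bayesian decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz et al. showed that running an $n$-Monte Carlo bandit algorithm, such as Thompson sampling, with a misspecified prior changes its expected reward by at most $2nH^2\varepsilon B$. Here $H$ is the horizon, $\varepsilon$ is the total variation distance between the priors, and $B$ bounds the range of the mean rewards. They also proved a version for sub-Gaussian priors.

We derive both statements from one inequality with a half-page proof. The main device is a bounded bet on the environment that is fair under the misspecified prior. The proof needs no couplings, no bound on the distance between trajectory laws, and no tail functional. It also halves the bound, to $nH^2\varepsilon B$, and we show that this constant is optimal for all positive integers $n$ and $H$.

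## 1 Introduction

A Bayesian algorithm that starts from a slightly wrong prior takes different actions, and so it also collects different data. The sensitivity theorem of Simchowitz, Tosh, Krishnamurthy, Hsu, Lykouris, Dudík and Schapire [STK+21, Theorem 3.2] bounds the resulting change in reward, without any parametric assumption. Its proof passes through a proposition about entire trajectories and ten supporting lemmas. This suggests a question:

> *Can the change in reward be bounded directly, by comparing the two priors on a single bounded function?*

We show that it can. The function is the expected profit of a gambler who knows the true prior and bets at the odds of the misspecified posterior.

### 1.1 Our Contributions

**A Direct Proof.** Theorem 3.2 is one inequality covering bounded and unbounded priors. Its complete proof is Section 3.3, and the only estimate on total variation that it uses is (2.1) below. Choosing one parameter gives both parts of the original theorem, in the original generality and with smaller constants.

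**The Optimal Constant.** The upper and lower bounds of [STK+21] have leading constants $2$ and $1/2$. Our proof gives $1$, and Theorem 3.4 shows that this cannot be improved. The lower bound plays no part in the proof of the upper bound.

### 1.2 Related Work

**Prior Sensitivity.** Liu and Li [LL16] and Kveton et al. [KKZ+21] treat Thompson sampling with particular families of priors. Kara and Yüksel [KY18] study optimal controllers designed for an incorrect prior. Cai et al. [CNRZ24] bound regret in terms of a predictive log-loss. For the general theorem, the only earlier proof we know is that of [STK+21]. The table compares it with ours, using the numbering of their arXiv version.

| Task | [STK+21] | This paper |
|---|---|---|
| Compare posteriors | An interpolating joint law, and two total variation identities proved by coupling (Lemmas 3.5, B.1–B.3) | One fair bet |
| Compare rewards | Bound the distance between trajectory laws through auxiliary Markov reward processes, then return to rewards by a maximal coupling (Proposition 3.4; Lemmas 3.4, B.4, B.7, B.8) | Telescope the rewards in a fixed environment |
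| Allow unbounded means | A tail functional, its extremizers, and a series of quantiles (Lemmas B.5, B.6) | One truncation and one tail integral |

**Sources of the Ideas.** It is known that Bayesian updating at most doubles total variation in expectation. This is Lemma 3.5 of [STK+21]; McDonald and Yüksel [MY19, Lemma 3.2] prove a refinement for dominated models by computing with densities. Our bet is a test-function argument for this fact, and it needs no densities. Reading posterior probabilities as fair prices goes back to de Finetti; see Freedman and Purves [FP69].

Switching policies one step at a time is the standard hybrid argument. It underlies the performance difference lemma [Kak03] used in [STK+21], and a similar $H^2$ bound appears in imitation learning [RB10]. Our truncation is the one in the Rockafellar–Uryasev formula for conditional value-at-risk [RU00].

## 2 Setting and Notation

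We use the model of [STK+21].

**Bayesian Bandits.** An environment is a vector $\mu\in\mathbb R^{\mathcal A}$ of mean rewards, drawn from a prior $P_\theta$ with $\theta\in\Theta$. At step $h=1,\dots,H$, an algorithm $\mathsf{alg}$ sees the trajectory $\tau_{h-1}=(a_1,r_1,\dots,a_{h-1},r_{h-1})$ and draws an action $a_h\sim P_{\mathsf{alg}}(\cdot\mid\tau_{h-1})$. This description includes algorithms with a persistent random seed (see Appendix A). The reward $r_h$ has mean $\mu_{a_h}$, and its conditional law depends only on $(\mu,a_h)$. The expected total reward, assumed finite, is
$$R(\theta,\mathsf{alg})=E_{\theta,\mathsf{alg}}\Big[\sum_{h=1}^H\mu_{a_h}\Big].$$

**Posteriors.** We write $P_\theta(\cdot\mid\tau_{h-1})$ for the posterior of $\mu$. It is the same whichever algorithm collected the data, since the action rules do not involve $\mu$. It may be defined arbitrarily on trajectories that are impossible under $P_\theta$. At the empty trajectory $\tau_0$ it is the prior.

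**Further Notation.** Let $\operatorname{diam}(\mu)=\sup_a\mu_a-\inf_a\mu_a$, $x_+=\max\{x,0\}$, and $\mathrm{TV}(Q,Q')=\sup_S\,(Q(S)-Q'(S))$. If $f$ takes values in an interval of length $\ell$, then integrating $Q(f>s)-Q'(f>s)$ over that interval gives
$$\Big|\int f\,dQ-\int f\,dQ'\Big|\le \ell\cdot\mathrm{TV}(Q,Q').\tag{2.1}$$

As in [STK+21], random variables take values in Polish spaces and all rules are measurable. Fix an enumerated countable algebra $\mathcal S$ that generates the Borel sets of environments. Its members approximate every Borel set in $(Q+Q')$-measure, so the supremum defining $\mathrm{TV}$ may be taken over $\mathcal S$.

## 3 Prior Sensitivity via a Fair Bet

Thompson sampling, $\mathsf{TS}(\theta)$, draws an environment from its posterior and plays the best action of that environment. Call $P_\theta$ *$B$-bounded* if $\operatorname{diam}(\mu)\le B$ almost surely. The simplest case of our result is the following.

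**Corollary 3.1.** *If $P_\theta$ is $B$-bounded, then for every $\theta'$,*
$$|R(\theta,\mathsf{TS}(\theta))-R(\theta,\mathsf{TS}(\theta'))|\le H^2B\cdot\mathrm{TV}(P_\theta,P_{\theta'}).$$

### 3.1 $n$-Monte Carlo Algorithms

**Definition 3.1** ([STK+21]). For $n>0$, a family $\mathsf{alg}(\cdot)$ is *$n$-Monte Carlo* if, for all $\theta,\theta',h$ and $\tau_{h-1}$,
$$\mathrm{TV}\big(P_{\mathsf{alg}(\theta)}(\cdot\mid\tau_{h-1}),\,P_{\mathsf{alg}(\theta')}(\cdot\mid\tau_{h-1})\big)\le n\cdot\mathrm{TV}\big(P_\theta(\cdot\mid\tau_{h-1}),\,P_{\theta'}(\cdot\mid\tau_{h-1})\big).$$

Any fixed rule applied to $n$ independent posterior samples has this property: change the law of one sample at a time and apply (2.1). In particular, Thompson sampling is $1$-Monte Carlo. Another example is $n$-shot Thompson sampling, $n\text{-}\mathsf{TS}$, which plays the action with the largest entry among $n$ samples. We break its ties in favor of the earliest sample.

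### 3.2 Upper and Lower Bounds

Fix an $n$-Monte Carlo family and parameters $\theta,\theta'$, and set
$$\varepsilon=\mathrm{TV}(P_\theta,P_{\theta'}),\qquad \Delta=R(\theta,\mathsf{alg}(\theta))-R(\theta,\mathsf{alg}(\theta')).$$

**Theorem 3.2.** *For every $B\ge0$,*
$$|\Delta|\le nH^2\varepsilon B+H\,E_\theta\big[(\operatorname{diam}(\mu)-B)_+\big].$$

The theorem of [STK+21] follows by choosing $B$. Write $\bar\mu=E_\theta[\mu]$. The prior is *coordinate-wise $(\sigma^2,\nu)$-sub-Gamma* if
$$P_\theta(|\mu_a-\bar\mu_a|\ge t)\le2\max\{e^{-t^2/(2\sigma^2)},\,e^{-t/(2\nu)}\}\qquad\text{for all }a\in\mathcal A,\ t>0.$$
The *coordinate-wise $\sigma^2$-sub-Gaussian* case is $\nu=0$, with the second exponential read as zero.

**Corollary 3.3.**

*(a) If $P_\theta$ is $B$-bounded, then $|\Delta|\le nH^2\varepsilon B$.*

*(b) Let $P_\theta$ be coordinate-wise $(\sigma^2,\nu)$-sub-Gamma, with $\mathcal A$ finite. If $\varepsilon=0$, then $\Delta=0$. Otherwise, with $L=\log\frac{|\mathcal A|}{\min\{1,2nH\varepsilon\}}$,*
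$$|\Delta|\le nH^2\varepsilon\Big(\operatorname{diam}(\bar\mu)+\sigma\big(8+3\sqrt L\big)+\nu\big(11+4L\big)\Big).$$

The two bounds in [STK+21, Theorem 3.2], for bounded and for sub-Gaussian priors, are
$$2nH^2\varepsilon B\qquad\text{and}\qquad 2nH^2\varepsilon\Big(\operatorname{diam}(\bar\mu)+\sigma\big(8+5\sqrt{L+\log|\mathcal A|}\big)\Big).$$
The second is vacuous for infinite $\mathcal A$. Corollary 3.3 gives at most half of each, and it also implies their sub-Gamma extension, Theorem B.2(c).

The next result, proved in Appendix B, shows that part (a) is sharp.

**Theorem 3.4 (Lower Bound).** *Fix integers $n,H\ge1$ and a constant $c<1$. There is a finite action set $\mathcal A$ such that, for all sufficiently small $\varepsilon>0$, some pair of priors on $[0,1]^{\mathcal A}$ at total variation distance $\varepsilon$, with noiseless rewards, satisfies*
$$R(\theta,n\text{-}\mathsf{TS}(\theta))-R(\theta,n\text{-}\mathsf{TS}(\theta'))\ge c\,nH^2\varepsilon.$$

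### 3.3 Proof of Theorem 3.2

Let $E$ and $E'$ denote expectation with $\mu\sim P_\theta$ and $\mu\sim P_{\theta'}$ respectively, where **in both cases $\mathsf{alg}(\theta)$ chooses the actions**. They therefore share the same conditional expectation $E_\mu$ given $\mu$. Set
$$m_h=H-h+1,\qquad d_h=\mathrm{TV}\big(P_\theta(\cdot\mid\tau_{h-1}),P_{\theta'}(\cdot\mid\tau_{h-1})\big),\qquad G=\sum_{h=1}^H m_hd_h .$$

**Step 1: Bet against the misspecified posterior.** Fix $\lambda\in(0,1)$. Let $S_h$ be the first set in $\mathcal S$ with $P_\theta(S_h\mid\tau_{h-1})-P_{\theta'}(S_h\mid\tau_{h-1})\ge\lambda d_h$; this is a measurable function of $\tau_{h-1}$. Buying $m_h$ unit bets on the event $\mu\in S_h$, at the misspecified price, yields the total profit
$$W=\sum_{h=1}^H m_h\Big(\mathbf 1\{\mu\in S_h\}-P_{\theta'}(S_h\mid\tau_{h-1})\Big).$$
Conditioning the $h$-th term on $\tau_{h-1}$ shows that $E[W]\ge\lambda E[G]$ and $E'[W]=0$.

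Each bracket lies in $[-1,1]$. The first lies in an interval of length $1$, because its price is not random. So $W$ lies in a fixed interval of length $m_1+2(m_2+\dots+m_H)=H^2$. Applying (2.1) to the function $\mu\mapsto E_\mu[W]$ gives
$$\lambda E[G]\le E[W]-E'[W]\le H^2\varepsilon .$$
Letting $\lambda\to1$, we get $E[G]\le H^2\varepsilon$.

**Step 2: Switch algorithms one step at a time.** Fix $\mu$ and let $D=\operatorname{diam}(\mu)$. We may assume $D<\infty$, since the theorem is trivial unless this holds almost surely. Let $V_h$ be the expected total reward in $\mu$ of the policy that uses the action rules of $\mathsf{alg}(\theta)$ through step $h$ and those of $\mathsf{alg}(\theta')$ afterwards. Thus $\Delta=E[V_H-V_0]$.

The policies defining $V_{h-1}$ and $V_h$ both follow $\mathsf{alg}(\theta)$ before step $h$ and $\mathsf{alg}(\theta')$ after it. Given $\tau_{h-1}$, their expected reward over the last $m_h$ steps is therefore the same function of $a_h$. This function takes values in an interval of length $m_hD$. By (2.1) and Definition 3.1,
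$$|V_h-V_{h-1}|\le m_hD\cdot nE_\mu[d_h].$$
Summing over $h$, and using also the trivial bound $|V_H-V_0|\le DH$, we obtain
$$|V_H-V_0|\le D\min\{nE_\mu[G],\,H\}\le B\cdot nE_\mu[G]+(D-B)_+\cdot H .$$
Average over $\mu\sim P_\theta$ and apply Step 1. $\qquad\blacksquare$

### 3.4 Proof of Corollary 3.3

In part (a), the last term of Theorem 3.2 vanishes. This also proves Corollary 3.1.

In part (b), $\operatorname{diam}(\mu)\le\operatorname{diam}(\bar\mu)+2M$, where $M=\max_a|\mu_a-\bar\mu_a|$ is integrable. If $\varepsilon=0$, let $B\to\infty$. Otherwise, set
$$p=\min\{1,2nH\varepsilon\},\quad \Lambda=L+\log 2,\quad t=\sigma\sqrt{2\Lambda}+2\nu\Lambda,\quad B=\operatorname{diam}(\bar\mu)+2t .$$
Since $2|\mathcal A|e^{-\Lambda}=p$, a union bound gives
$$E_\theta[(\operatorname{diam}(\mu)-B)_+]\le2\int_0^\infty P_\theta(M\ge t+s)\,ds\le2p\int_0^\infty\big(e^{-s^2/(2\sigma^2)}+e^{-s/(2\nu)}\big)\,ds=p\big(\sqrt{2\pi}\,\sigma+4\nu\big).$$
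Because $p\le2nH\varepsilon$, Theorem 3.2 yields
$$|\Delta|\le nH^2\varepsilon\Big(\operatorname{diam}(\bar\mu)+\sigma\big(2\sqrt{2\pi}+2\sqrt{2\Lambda}\big)+\nu(8+4\Lambda)\Big).$$
Finally, $2\sqrt{2\Lambda}\le 3\sqrt L+2\sqrt{2\log2}$, while $2\sqrt{2\pi}+2\sqrt{2\log2}<8$ and $8+4\log2<11$. $\qquad\blacksquare$

## 4 Discussion

The proof accounts for each factor in $nH^2\varepsilon B$. A unit of posterior error changes the action distribution by at most $n$, and a changed action costs at most $B$ per remaining step. The bet converts the posterior errors into a profit of range $H^2$. That profit has mean zero under one prior, so it has mean at most $H^2\varepsilon$ under the other.

By Theorem 3.4, any improvement requires further assumptions. One place to use them is the function $\mu\mapsto E_\mu[W]$, which for particular priors may vary much less than $W$ does.

## References

[CNRZ24] T. Cai, H. Namkoong, D. Russo, and K. W. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.

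[FP69] D. A. Freedman and R. A. Purves. Bayes' method for bookies. *Annals of Mathematical Statistics*, 1969.

[Kak03] S. M. Kakade. *On the sample complexity of reinforcement learning*. PhD thesis, University College London, 2003.

[KKZ+21] B. Kveton, M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier, and C. Szepesvári. Meta-Thompson sampling. arXiv:2102.06129, 2021.

[KY18] A. D. Kara and S. Yüksel. Robustness to incorrect priors in partially observed stochastic control. arXiv:1803.05103, 2018.

[LL16] C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. In *Algorithmic Learning Theory*, 2016.

[MY19] C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. arXiv:1910.08463, 2019.

[RB10] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *Artificial Intelligence and Statistics*, 2010.

[RU00] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

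[STK+21] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2107.01509.

## A Other Formulations

**Persistent Seeds.** An algorithm in [STK+21] may keep a random seed $\xi$, drawn independently of $\mu$. The usual reduction from mixed to behavioral strategies, due to Kuhn, shows that this adds no generality.

Suppose that $\xi\perp\mu\mid\tau_{h-1}$, as holds for $h=1$. The action is generated from $(\xi,\tau_{h-1})$, so $(\xi,a_h)\perp\mu\mid\tau_{h-1}$. The reward is generated from $(\mu,a_h)$, so $\xi\perp(\mu,r_h)\mid(\tau_{h-1},a_h)$, and hence $\xi\perp\mu\mid\tau_h$. By induction, the law of $a_h$ given $(\mu,\tau_{h-1})$ is always $P_{\mathsf{alg}}(\cdot\mid\tau_{h-1})$, as in Section 2.

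**General Tails.** Let $D=\operatorname{diam}(\mu)$ be integrable and let $p=2nH\varepsilon>0$. Theorem B.1 of [STK+21] states that $|\Delta|\le Hp\,\Psi_\theta(p)$. Here
$$p\,\Psi_\theta(p)=\sup\{E[DY]:0\le Y\le1,\ E[Y]\le p\}\qquad(p\le1),$$
and $\Psi_\theta(p)=E[D]$ for $p>1$.

This also follows from Theorem 3.2, which gives $|\Delta|\le H\big(pB+E[(D-B)_+]\big)$. If $p\ge1$, take $B=0$. Otherwise, choose $B$ with $P_\theta(D>B)\le p\le P_\theta(D\ge B)$. Let $Y=\mathbf 1\{D>B\}+q\mathbf 1\{D=B\}$, with $q\in[0,1]$ chosen so that $E[Y]=p$. Then $pB+E[(D-B)_+]=E[DY]\le p\,\Psi_\theta(p)$.

**Trajectories and POMDPs.** Replacing each $m_h$ by $1$ in Step 1 gives $\sum_hE[d_h]\le(2H-1)\varepsilon$. In Step 2, let $V_h$ be the conditional probability of a fixed event about $(\mu,\tau_H)$, so that $|V_h-V_{h-1}|\le nE_\mu[d_h]$. The laws of $(\mu,\tau_H)$ under the two algorithms are therefore within $(2H-1)n\varepsilon$ in total variation. This recovers Proposition 3.4 of [STK+21].

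For a Bayesian POMDP, let $\mu$ denote the environment, and condition in Step 2 on the hidden states so far as well as on $\tau_{h-1}$. An initial observation can make the first price random, so the total variation bound becomes $2nH\varepsilon$.

## B Proof of the Lower Bound (Theorem 3.4)

The construction in [STK+21, Appendix D] uses an informative arm that only the well-specified algorithm tries. We keep such an arm and call it the *guide*. We add a *trap* that only the misspecified algorithm tries, and a bit $x$ whose revelation doubles the posterior error.

**The Instance.** Let $N>\max\{H,3\}$ and $\gamma=1/N$. The arms are the cells of an $N\times N$ grid, the guide, and the trap. Rewards equal their means. For $(x,i,j)\in\{0,1\}\times[N]^2$, define an environment as follows.

| Arm | Mean |
|---|---|
| Cell $(i,j)$, the best arm | $1-\gamma$ |
| Other cells in row $i$ | $0$ |
| Cells outside row $i$ | $\gamma$ if $x=0$, and $1-2\gamma$ if $x=1$ |
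| Guide | A number in $(1-2\gamma,1-\gamma)$, distinct for each $(x,i,j)$ |
| Trap | $\gamma i/N$ |

Let $C$ be uniform on these environments. Obtain $U$ from $C$ by conditioning on $x=0$ and raising the guide's mean to $1$. Obtain $U'$ by conditioning on $x=1$ and raising the trap's mean to $1$. The three supports are disjoint, so the priors
$$P_\theta=(1-\varepsilon)C+\varepsilon U,\qquad P_{\theta'}=(1-\varepsilon)C+\varepsilon U'$$
are at distance $\varepsilon$. Call ordinary Thompson sampling with prior $C$ the *baseline*. It plays only cells.

**Expansion in $\varepsilon$.** Fix $N$, so that there are finitely many trajectories. For a trajectory $\tau_{h-1}$ consistent with $C$, let $\kappa_h$ and $\kappa'_h$ be its likelihoods under $U$ and $U'$, divided by its likelihood under $C$. If it contains only cells, then
$$\kappa_h=2\,C(x=0\mid\tau_{h-1}),\qquad\kappa'_h=2\,C(x=1\mid\tau_{h-1}).$$

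Under $P_\theta$, the posterior weight of $U$ is $\varepsilon\kappa_h+O(\varepsilon^2)$. The algorithm $n\text{-}\mathsf{TS}(\theta)$ plays the guide when at least one sample comes from $U$, which has probability $n\varepsilon\kappa_h+O(\varepsilon^2)$. Otherwise it plays the best arm of its first sample, and so acts as the baseline does. Likewise, $n\text{-}\mathsf{TS}(\theta')$ plays the trap with probability $n\varepsilon\kappa'_h+O(\varepsilon^2)$ and otherwise acts as the baseline does.

True environments drawn from $U$ contribute $O(\varepsilon^2)$ to $\Delta$. Indeed, they have total mass $\varepsilon$, and their cell rewards are consistent with $C$, so both algorithms follow the baseline throughout with probability $1-O(\varepsilon)$.

For $\mu\sim C$, let $F_h$ be the baseline's expected reward from step $h$ onwards, given $\tau_{h-1}$. Define $F_h^{\rm g}$ and $F_h^{\rm t}$ in the same way, but with action $h$ replaced by the guide or the trap. Expand each trajectory probability, a product over steps, to first order in $\varepsilon$. Each first-order term perturbs the baseline at exactly one step, so
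$$\Delta=n\varepsilon\,\Gamma_N+O(\varepsilon^2),\qquad \Gamma_N=\sum_{h=1}^H E^0\big[\kappa_h(F_h^{\rm g}-F_h)+\kappa'_h(F_h-F_h^{\rm t})\big],\tag{B.1}$$
where $E^0$ is expectation for the baseline under $C$.

**The Limit $N\to\infty$.** Until it enters row $i$, the baseline chooses uniformly among untried rows. It therefore enters row $i$ within $H$ steps with probability $H/N$. Each integrand in (B.1) is at most $2H$ in absolute value, so trajectories that have entered row $i$ contribute $o(1)$. Uniformly over the remaining trajectories, the following hold.

- The guide pays nearly $1$ and reveals the environment, so $F_h^{\rm g}=m_h+o(1)$.
- The trap pays nearly $0$ and reveals $i$, but nothing about $j$. The baseline then searches row $i$ at random and earns nothing, except with probability at most $H/N$. Hence $F_h^{\rm t}=o(1)$.
- For $h\ge2$, the first reward has revealed $x$, so $(\kappa_h,\kappa'_h)=(2-2x,\,2x)$. The baseline stays outside row $i$ with probability $1-o(1)$, so $F_h=xm_h+o(1)$.

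For $h\ge2$, the integrand is thus $2m_h+o(1)$ for either value of $x$. For $h=1$, we have $\kappa_1=\kappa_1'=1$, and the integrand is $F_1^{\rm g}-F_1^{\rm t}=m_1+o(1)$. Therefore
$$\Gamma_N\to m_1+2(m_2+\dots+m_H)=H^2 .$$
Choose $N$ with $\Gamma_N>cH^2$, and then take $\varepsilon$ sufficiently small in (B.1). $\qquad\blacksquare$
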